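# Surrogate duality for robust quasiconvex optimization: a threshold for oracle complexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many first-order queries are needed to compute the solutions provided by surrogate duality for robust optimization. The decision and uncertainty sets are compact convex subsets of Euclidean spaces, and the functions are Lipschitz. One query returns values and generalized subgradients of all constraints at one decision and one scenario. We allow $k\ge1$ constraints to be only quasiconvex in the decision and quasiconcave in the uncertainty, alongside any number of convex-concave constraints. For each fixed $k$, a deterministic algorithm uses $\varepsilon^{-2}$ queries, up to logarithmic factors, to find either an $\varepsilon$-feasible robust solution or a scenario and a surrogate multiplier proving infeasibility. The bound is independent of the dimensions and of the number of convex-concave constraints. In the same oracle model, every algorithm, even a randomized one, needs $\Omega(\varepsilon^{-2}\min\{k,\varepsilon^{-2/3}\})$ queries in high dimension. We show that the dimension-free complexity is $\varepsilon^{-2-o(1)}$ if and only if $k=\varepsilon^{-o(1)}$.

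*Keywords:* Robust optimization, quasiconvex programming, surrogate duality, oracle complexity

## 1. Introduction

Duality in robust optimization replaces a problem posed for all scenarios by a problem posed for one. Beck and Ben-Tal [1] and Jeyakumar and Li [9] established this principle for convex programs. Suzuki, Kuroiwa and Lee [16] extended it to quasiconvex objectives, including uncertain ones, and characterized when one scenario and one surrogate constraint preserve the optimal value. Their theorems do not say how to find the scenario, the multiplier or the robust solution. In particular, they leave open whether the robust problem is as cheap to solve as a problem with one scenario.

For convex-concave constraints this is well understood. Online learning and saddle point methods [2, 8, 14] reach accuracy $\varepsilon$ in about $\varepsilon^{-2}$ iterations. The iteration count of Ho-Nguyen and Kılınç-Karzan [8] is essentially independent of the number of constraints. Quasiconvex minimization without uncertainty also takes $O(\varepsilon^{-2})$ steps of the normalized subgradient method, a bound going back to Nesterov (see [10]). For robust fractional programs there are reformulations which use the explicit form of the data [6]. For general systems of quasiconvex-quasiconcave constraints, the best dimension-free bound we know is $O(\varepsilon^{-4})$. It is obtained by computing a worst case at every trial point, in the spirit of [11].

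The difficulty lies in the interaction of the constraints. The scenarios that prove infeasibility form a nonconvex set as soon as there are two constraints. For convex-concave data, multipliers restore convexity and reduce the problem to one saddle point problem. Quasiconvex constraints cannot be aggregated in this way.

We determine how many such constraints can be handled at the convex rate. Assume Lipschitz data on compact convex sets, and let a query evaluate all constraints at once. Let $N_k(\varepsilon)$ be the dimension-free number of queries needed for $k\ge1$ quasiconvex-quasiconcave constraints and arbitrarily many convex-concave ones. With $\Lambda=\ln(2k/\varepsilon)$ and an absolute constant $C$, we prove for small $\varepsilon$ that

$$
C^{-1}\min\{k,\varepsilon^{-2/3}\}\ \le\ \varepsilon^{2}N_k(\varepsilon)\ \le\ \min\Big\{(C\Lambda)^{Ck},\ e^{C\sqrt{\Lambda\ln 2k}}\Big\}.
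$$

Thus the exponent $2$ survives any subpolynomial number of quasiconvex constraints, and no polynomial number. Under these assumptions, the primal and surrogate dual problems of [16, Theorem 5] with convex-concave constraints can both be solved at the convex rate, up to logarithms.

The algorithm stores information about each uncertain parameter in a subspace. Enlarging a subspace is harmless even when the corresponding constraint is not responsible for infeasibility. Progress is measured by an energy increment, a device familiar from [4]. Robust duality is then applied recursively to keep the subspaces small.

Section 2 contains preliminaries. Section 3 describes the oracle and studies surrogate constraints near a subspace. Section 4 proves the upper bounds, and Section 5 proves the lower bound and the threshold.

## 2. Preliminaries

All spaces are Euclidean. We write $\operatorname{co}S$ for the convex hull of $S$ and $P_E$ for the orthogonal projection onto a subspace $E$. A function is quasiconvex if its sublevel sets are convex, and quasiconcave if its negative is quasiconvex. Constants hidden in $O(\cdot)$ are absolute.

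We use two classical results.

**Theorem 1.** [15] *Let $P$ and $W$ be nonempty compact convex sets. Let $h:P\times W\to\mathbb R$ be continuous, quasiconvex in the first variable and quasiconcave in the second. Then $\min_P\max_W h=\max_W\min_P h$.*

**Theorem 2.** [7] *Let $Q\subset\mathbb R^d$, $d\ge1$, be compact and convex with nonempty interior. A convex subset of $Q$ which misses the centroid of $Q$ has volume at most $(1-1/e)\operatorname{vol}Q$.*

The next lemma combines the usual projection argument with the center of gravity method. Centroids of enlarged sets are used similarly in [5].

**Lemma 1.** *Let $W$ be a nonempty compact convex subset of the unit ball, let $E$ be a subspace of dimension at most $d$, and suppose that $\operatorname{dist}(z,E)^2\le t$ on $W$. Let $0<\gamma\le1$. One can choose points $z_1,z_2,\ldots\in W$ successively, each answered by an arbitrary vector $b_s$ with $\|b_s\|\le1$, so that*

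$$
W_s=\{z\in W\mid \langle b_l,z-z_l\rangle\ge\gamma\ \text{ for all } l\le s\}
$$

*is empty after at most $(1+3d\ln(2/\gamma))(2+t/\gamma^2)$ steps.*

PROOF. We may assume $\dim E=d$. Let $B_E$ be the unit ball of $E$. We proceed in rounds. At the beginning of a round, put $Q=P_EW_s+\gamma B_E$. Let $o$ be its centroid, with $o=0$ if $d=0$, and put $Z=\{z\mid\|P_Ez-o\|\le\gamma\}$.

As long as $W_s\cap Z\neq\emptyset$, let $z_{s+1}$ be the point of this set nearest to $o$. Every $z\in W_{s+1}\cap Z$ satisfies $\|z-z_{s+1}\|\ge\gamma$, and hence

$$
\|z-o\|^2\ge\|z_{s+1}-o\|^2+\gamma^2 .
$$

Since $\|z-o\|^2\le t+\gamma^2$ on $W\cap Z$, the round has at most $2+t/\gamma^2$ steps.

If $d=0$, one round empties $W$. Otherwise the next set $Q$ misses $o$, so Theorem 2 applies. A nonempty $Q$ has volume between $\gamma^d\operatorname{vol}B_E$ and $2^d\operatorname{vol}B_E$. Hence there are at most $1+3d\ln(2/\gamma)$ rounds. ∎

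We call this procedure *localization of $W$ with margin $\gamma$*.

## 3. Surrogate constraints near a subspace

Let $X\subset\mathbb R^n$ and $\mathcal V_1,\ldots,\mathcal V_m\subset\mathbb R^q$ be known nonempty compact convex sets of diameter at most $1$. After translation, each contains the origin. Put $\mathcal V=\prod_i\mathcal V_i$, let $g_i:X\times\mathcal V_i\to\mathbb R$, and define

$$
F=\{x\in X\mid g_i(x,v_i)\le0\ \text{ for all } i \text{ and all } v_i\in\mathcal V_i\}.
$$

A *query* is a pair $(x,v)\in X\times\mathcal V$. For every $i$, the oracle returns $g_i(x,v_i)$ and vectors $a_i,b_i$ of norm at most $1$ such that

$$
g_i(x',v_i)\ge g_i(x,v_i)+\min\{0,\langle a_i,x'-x\rangle\}\qquad(x'\in X),\tag{1}
$$

$$
g_i(x,v')\le g_i(x,v_i)+\max\{0,\langle b_i,v'-v_i\rangle\}\qquad(v'\in\mathcal V_i).\tag{2}
$$

We assume that such an answer exists for every query. The oracle may choose any admissible answer. A number $k\le m$ is given. For $i>k$ we require in addition that $g_i$ be convex-concave, that $a_i$ be a subgradient, and that $b_i$ be a supergradient.

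Conditions (1) and (2) imply that $g_i$ is quasiconvex-quasiconcave and $1$-Lipschitz in each variable. The vector $a_i$ is a lower subgradient in the sense of Plastria [13]. Conversely, suppose $g_i$ has these properties on all of $\mathbb R^n\times\mathbb R^q$. Then (1) and (2) hold for suitably oriented unit normals to the strict level sets, with the zero vector used when such a set is empty. In particular, nonzero partial gradients may be used after normalization. Other diameters and Lipschitz constants are handled by rescaling.

Given $v\in\mathcal V$ and a probability vector $\lambda=(\lambda_i)_{i>k}$, put

$$
F_{(v,\lambda)}=\Big\{x\in X\ \Big|\ g_i(x,v_i)\le0\ (i\le k),\quad \sum_{i>k}\lambda_ig_i(x,v_i)\le0\Big\}.
$$

The multiplier and the last constraint are omitted if $m=k$. Clearly $F\subset F_{(v,\lambda)}$. The task is to return one of the following:

- **(P)** a point $\bar x\in X$ with $g_i(\bar x,v_i)\le\varepsilon$ for all $i$ and all $v_i\in\mathcal V_i$;
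- **(D)** a pair $(\bar v,\bar\lambda)$ with $F_{(\bar v,\bar\lambda)}=\emptyset$.

Let $N_k(\varepsilon)$ be the least number of queries with which a deterministic algorithm does this for all instances, uniformly in $m\ge k$, $n$ and $q$. As in [12], computations which do not call the oracle are not counted.

**Example 1.** Let $X=[-\frac12,\frac12]$, $g_1(x)=\min\{x,0\}+\frac18$ and $g_2(x)=g_1(-x)$. Then $\max\{g_1,g_2\}=\frac18$, but every convex combination of $g_1$ and $g_2$ is negative at an endpoint. This is why the first $k$ constraints remain separate in (D).

Next let $g_i(x,v_i)=v_ix+\frac1{16}$ with $|v_i|\le\frac12$, for $i=1,2$. The scenarios $(\frac12,0)$ and $(0,\frac12)$ give infeasible systems, while their midpoint gives a feasible one. So without multipliers, the dual solutions need not form a convex set.

We divide the indices into $p\le k+1$ *blocks*: the singletons $\{1\},\ldots,\{k\}$ and, if $m>k$, the *convex block* $\{k+1,\ldots,m\}$. For a block $I$ define

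$$
Y_I=\Big\{(\lambda_i,\lambda_iv_i)_{i\in I}\ \Big|\ \lambda_i\ge0,\ \sum_{i\in I}\lambda_i=1,\ v_i\in\mathcal V_i\Big\},
\qquad h_I(x,y)=\sum_{i\in I}\lambda_ig_i(x,v_i).
$$

This is the usual perspective change of variables (see [8, 14]). The set $Y_I$ is compact and convex. The function $h_I$ is continuous and quasiconvex-quasiconcave, and it is convex-concave for the convex block. If the pairs $(x,v_i)$, $i\in I$, have been queried, then $a=\sum_{i\in I}\lambda_ia_i$ has norm at most $1$ and

$$
h_I(x',y)\ge h_I(x,y)+\min\{0,\langle a,x'-x\rangle\}\qquad(x'\in X).\tag{3}
$$

For the convex block, $a$ is a subgradient.

We say that $x$ *meets* $y=(y_I)\in\prod_IY_I$ *at level $c$* if $h_I(x,y_I)\le c$ for every block $I$. We need the following form of robust duality.

**Lemma 2.** *Let $P\subset X$ and $W_I\subset Y_I$ be nonempty compact convex sets. If each $y\in\prod_IW_I$ is met at level $c$ by some point of $P$, then one point of $P$ meets all of them at level $c$.*

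PROOF. For one block this is Theorem 1. Otherwise choose a block $I_1$ and fix $y_I\in W_I$ for $I\ne I_1$. The set

$$
P'=\{x\in P\mid h_I(x,y_I)\le c\text{ for } I\ne I_1\}
$$

is nonempty, compact and convex. By Theorem 1 on $P'\times W_{I_1}$, it intersects

$$
P_1=\{x\in P\mid h_{I_1}(x,\cdot)\le c\text{ on }W_{I_1}\}.
$$

Thus the compact convex set $P_1$ satisfies the hypothesis for the remaining blocks, and induction applies. ∎

A *frame* is a tuple $E=(E_1,\ldots,E_m)$ of subspaces of $\mathbb R^q$. Its dimension is $\max_i\dim E_i$. Inclusions and sums of frames are taken componentwise. For $y\in Y_I$ put

$$
\Delta_E(y)=\sum_{i\in I}\lambda_i\operatorname{dist}(v_i,E_i)^2\in[0,1],
\qquad Y_I(E,\theta)=\{y\in Y_I\mid\Delta_E(y)\le\theta\}.
$$

The function $\Delta_E$ is a sum of perspectives of convex functions and is continuous on $Y_I$. It vanishes when all $v_i=0$. Hence $Y_I(E,\theta)$ is nonempty, compact and convex for $\theta\ge0$. For $E\subset E'$, the *gain* of $y$ is

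$$
G_{E,E'}(y)=\Delta_E(y)-\Delta_{E'}(y)\in[0,1].
$$

Fix $\delta,\eta\in(0,1]$, and put $H=\ln(4/(\eta\delta^2))$ and $R=4H/\eta$.

**Lemma 3.** *Let $x\in X$, let $I$ be a block, and let $E$ be a frame of dimension at most $d$, where $d\ge1$. Let $\theta\ge\delta^2$ and $c\in\mathbb R$. With at most $20dHR\,\theta/\delta^2$ queries one can find either*

*(a) a point $\hat y\in Y_I(E,(1+2\eta)\theta)$ with $h_I(x,\hat y)>c$, together with its vector $a$ from (3), or*

*(b) subspaces $E_i'\supset E_i$, $i\in I$, with $\dim E_i'\le\dim E_i+R$, such that for all $y\in Y_I$,*

$$
G_{E,E'}(y)\le\theta\quad\Longrightarrow\quad h_I(x,y)\le c+\delta .
$$

PROOF. Gains never exceed $1$, so we may assume $\theta\le1$. Put $t_\nu=\eta\theta(1+\eta)^\nu$ for $\nu=0,1,\ldots$, stopping at the first value which is at least $1$. There are at most $2+2H/\eta\le R$ such values, and each is at most $2$. Put $\gamma_\nu=\delta\sqrt{t_\nu/(3\theta)}$. Then $\gamma_\nu\le1$ and $\ln(2/\gamma_\nu)\le H$.

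For each $\nu$ and each $i\in I$, localize

$$
\{v\in\mathcal V_i\mid\operatorname{dist}(v,E_i)^2\le t_\nu\}
$$

with margin $\gamma_\nu$. Answer each point $z_s$ by the vector $b_s$ which the oracle gives for $g_i$ at $(x,z_s)$. The runs for different $i$ share their queries. By Lemma 1, the total number of queries is at most

$$
R(1+3dH)(2+3\theta/\delta^2)\le20dHR\,\theta/\delta^2 .
$$

Let $\hat v_{i\nu}$ maximize $g_i(x,\cdot)$ among the points of run $(i,\nu)$. Let $K_{i\nu}$ be the set of all $v\in\mathcal V_i$ satisfying every cut $\langle b_s,v-z_s\rangle\ge\gamma_\nu$ of that run. By (2),

$$
v\in\mathcal V_i\setminus K_{i\nu}\quad\Longrightarrow\quad g_i(x,v)\le g_i(x,\hat v_{i\nu})+\gamma_\nu.\tag{4}
$$

The set $K_{i\nu}$ is compact and convex, and $\operatorname{dist}(\cdot,E_i)^2>t_\nu$ on it. If it is nonempty, let $w_{i\nu}$ be the shortest vector in its projection onto $E_i^\perp$. Then $\|w_{i\nu}\|^2>t_\nu$, and $\langle w_{i\nu},v\rangle\ge\|w_{i\nu}\|^2$ on $K_{i\nu}$. Let $E_i'$ be spanned by $E_i$ and these vectors. By Pythagoras' theorem,

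$$
v\in K_{i\nu}\quad\Longrightarrow\quad
\operatorname{dist}(v,E_i)^2-\operatorname{dist}(v,E_i')^2\ge\frac{\langle w_{i\nu},v\rangle^2}{\|w_{i\nu}\|^2}>t_\nu.\tag{5}
$$

Without further queries, check whether some probability vector $\lambda$ and indices $\nu(i)$ satisfy

$$
\sum_{i\in I}\lambda_it_{\nu(i)}\le(1+2\eta)\theta,\qquad
\sum_{i\in I}\lambda_ig_i(x,\hat v_{i\nu(i)})>c.\tag{6}
$$

If so, they give (a).

Suppose not, and let $y=(\lambda_i,\lambda_iv_i)_{i\in I}$ have gain at most $\theta$. Put $\alpha_i=\operatorname{dist}(v_i,E_i)^2-\operatorname{dist}(v_i,E_i')^2$, and let $\nu(i)$ be the least index with $t_{\nu(i)}\ge\alpha_i$. Then $t_{\nu(i)}\le\eta\theta+(1+\eta)\alpha_i$. So the first inequality in (6) holds, and the second must fail. By (5), $v_i\notin K_{i\nu(i)}$. Now (4) and the concavity of the square root give

$$
h_I(x,y)\le c+\sum_{i\in I}\lambda_i\gamma_{\nu(i)}\le c+\delta\sqrt{(1+2\eta)/3}\le c+\delta .
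$$

This proves (b). ∎

We call this procedure a *probe* of $I$ at $x$, with radius $\theta$ and level $c$. The next lemma replaces many decisions by one, at the price of only $R$ new directions for each constraint.

**Lemma 4.** *Let $S\subset X$ have at most $s$ points, let $E$ be a frame, and let $\theta_I\ge\delta^2$ for each block $I$. Suppose that every $y\in\prod_IY_I(E,(1+2\eta)\theta_I)$ is met at level $c$ by a point of $S$. By probing all blocks, with radii $\theta_I$, at no more than $8sH$ points, one finds $x\in\operatorname{co}S$ and a frame $E'\supset E$ with $\dim E_i'\le\dim E_i+R$ such that*

$$
G_{E,E'}(y_I)\le\theta_I\quad\Longrightarrow\quad h_I(x,y_I)\le c+2\delta
$$

*for every block $I$ and every $y_I\in Y_I$.*

PROOF. By Lemma 2, some $x^*\in\operatorname{co}S$ meets the whole product at level $c$. Localize $\operatorname{co}S$ with margin $\delta$, using the subspace $\operatorname{span}S$ and $t=0$. At each proposed point $x$, probe all blocks at level $c+\delta$. If every probe gives (b), we are done.

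Otherwise some probe gives $\hat y$ and $a$ as in (a), and we answer $x$ by $-a$. Since $h_I(x^*,\hat y)\le c<h_I(x,\hat y)-\delta$, inequality (3) yields $\langle-a,x^*-x\rangle\ge\delta$. So $x^*$ survives every cut. By Lemma 1, the procedure must stop within $2(1+3sH)\le8sH$ points. ∎

## 4. Computing robust solutions and surrogate multipliers

We now prove the main theorem.

**Theorem 3.** *There is an absolute constant $C$ such that, in the setting of Section 3, for all $k\ge1$ and $0<\varepsilon\le\frac12$,*

$$
N_k(\varepsilon)\le\varepsilon^{-2}\min\Big\{(C\Lambda)^{Ck},\ \exp\big(C\sqrt{\Lambda\ln 2k}\big)\Big\},
\qquad \Lambda=\ln(2k/\varepsilon).
$$

PROOF. *Step 1: Parameters.* Let $\mu\ge2$ be an integer, to be specified in Step 4. Let $J$ be the least positive integer with

$$
\mu^J\ge e^3(2J+5)^2\varepsilon^{-2}.
$$

Put $\delta=\varepsilon/(2J+5)$ and $\eta=1/J$. Then $J=O(\Lambda)$ and $H=O(\Lambda)$. Minimality of $J$ also gives

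$$
\mu^J\le O(\mu\Lambda^2)\,\varepsilon^{-2},\qquad J\le1+O(\Lambda)/\ln\mu.\tag{7}
$$

We use a finite set $\Theta\subset[\eta/p,1]^p$ and a number $\kappa$ with two properties. Every $\theta\in\Theta$ satisfies $\sum_I\theta_I\le\kappa$. Every $\alpha\in\mathbb R^p_+$ with $\sum_I\alpha_I\le1$ satisfies $\alpha\le\theta$ for some $\theta\in\Theta$. Write $D=|\Theta|$. We consider two choices, each with an integer $r$.

- **(A)** $\Theta$ consists of the vectors whose entries are positive multiples of $\eta/p$, at most $1$, and whose sum is at most $\kappa=1+\eta$. Rounding up proves the second property. Here $D\le\binom{pJ+p}{p}\le(e(J+1))^p$. We take $r=\mu$.
- **(B)** $\Theta=\{(1,\ldots,1)\}$, so that $D=1$ and $\kappa=p$. We take $r=p\mu$.

In either case define

$$
\beta=\frac{r}{\kappa(1+2\eta)},\qquad \rho_j=pJ\delta^2\beta^j,\qquad c_j=(2j+3)\delta .
$$

Since $\mu e^{-3\eta}\le\beta\le r$, we have

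$$
\delta^{-2}\le\beta^J\le r^J.\tag{8}
$$

In particular $\beta>1$ and $\rho_J\ge p$. Also $\rho_j\theta_I\ge\delta^2$ for all $j\ge0$ and $\theta\in\Theta$.

*Step 2: The recursion.* For $j=0,\ldots,J$ we construct a procedure $\mathcal A_j$ whose input is a frame $E$. Unless the computation is aborted, it returns a set $S\subset X$ of at most $D$ points and a frame $E'\supset E$ with $\dim E'_i\le\dim E_i+DR$. They have the following property for all $y\in\prod_IY_I$:

$$
\sum_IG_{E,E'}(y_I)\le\rho_j\quad\Longrightarrow\quad\text{some }x\in S\text{ meets }y\text{ at level }c_j.\tag{9}
$$

All calls of $\mathcal A_0$ share a single localization of $X$, with margin $\delta$, the zero subspace and $t=1$. A call probes every block at the currently proposed point $x$, with radius $\rho_0$ and level $2\delta$.

- If all probes give (b), it returns $\{x\}$ and the resulting frame. Then (9) holds by Lemma 3. The point $x$ remains the current point for the next call.
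- Otherwise it answers $x$ by $-a$, for a vector $a$ from (a), and repeats at the next proposed point. If the localization set becomes empty, the whole computation is aborted.

By (3), a point of $F$ survives all these cuts. Hence *there is no abort if $F\neq\emptyset$*.

For $j\ge1$, the procedure $\mathcal A_j$ puts $E^0=E$ and computes

$$
(S_s,E^s)=\mathcal A_{j-1}(E^{s-1}),\qquad s=1,\ldots,r .
$$

Let $S^*=\bigcup_sS_s$. Suppose that $\sum_I\Delta_E(y_I)\le r\rho_{j-1}$. The $r$ numbers $\sum_IG_{E^{s-1},E^s}(y_I)$ telescope to a sum of at most $r\rho_{j-1}$. One of them is therefore at most $\rho_{j-1}$, and a point of $S^*$ meets $y$ at level $c_{j-1}$.

For each $\theta\in\Theta$ we have

$$
\sum_I(1+2\eta)\rho_j\theta_I\le(1+2\eta)\kappa\rho_j=r\rho_{j-1}.
$$

Thus Lemma 4 applies to $S^*$, the *original* frame $E$, the radii $\rho_j\theta_I$ and the level $c_{j-1}$. It gives a point $x_\theta$ and a frame $E^\theta$. The procedure discards $E^1,\ldots,E^r$ and returns

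$$
S=\{x_\theta\mid\theta\in\Theta\},\qquad E'=\sum_{\theta\in\Theta}E^\theta .
$$

To verify (9), let $\sum_IG_{E,E'}(y_I)\le\rho_j$. Choose $\theta\in\Theta$ with $G_{E,E'}(y_I)\le\rho_j\theta_I$ for all $I$. Since $E^\theta\subset E'$, also $G_{E,E^\theta}(y_I)\le\rho_j\theta_I$. By Lemma 4, $x_\theta$ meets $y$ at level $c_{j-1}+2\delta=c_j$.

*Step 3: The robust solution.* Run $\mathcal A_J$ on the zero frame, and suppose it returns $(S,E')$. Every total gain is at most $p\le\rho_J$. By (9), every $y\in\prod_IY_I$ is met at level $c_J$ by a point of $S$. Apply Lemma 4 to $S$ with the zero frame and all radii equal to $1$. We obtain $\bar x$ with

$$
h_I(\bar x,y_I)\le c_J+2\delta=\varepsilon\qquad\text{for all } I \text{ and all } y_I\in Y_I .
$$

Taking unit vectors as multipliers gives (P).

*Step 4: The number of queries.* A call of $\mathcal A_j$ receives a frame of dimension at most $(J-j)rDR$. Hence a probe of radius $\theta$ costs at most $A\theta/\delta^2$ queries, where $A=20JrDR^2H$. Probing all blocks at one point in $\mathcal A_j$ costs at most

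$$
Ap\rho_j/\delta^2\le Ap^2Jr^j .
$$

For $j\ge1$ there are at most $r^{J-j}$ calls of $\mathcal A_j$. Apart from its recursive calls, each probes at no more than $8rD^2H$ points.

In $\mathcal A_0$, each probing of all blocks either ends a call or produces a cut. By Lemma 1 and (8), this happens at most $r^J+2+\delta^{-2}\le4r^J$ times in total. The last application of Lemma 4 costs at most $8DH\cdot Ap\,r^J$ queries. Adding these costs and using (7), the total is at most

$$
(2pJrDH)^{O(1)}r^J\le(2p\mu D\Lambda)^{O(1)}\,(r/\mu)^J\,\varepsilon^{-2}.\tag{10}
$$

With choice (A) and $\mu=2$, this is the first bound of the theorem. With choice (B), take $\mu=\lceil\exp\sqrt{\Lambda\ln2k}\,\rceil$. Since $p\le2k$ and $\ln 2k\le\Lambda$, estimate (7) gives

$$
(r/\mu)^J=p^J\le\exp\big(O(\sqrt{\Lambda\ln2k})\big).
$$

The factor $(2p\mu\Lambda)^{O(1)}$ has a bound of the same form. This gives the second bound.

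*Step 5: The scenario and the multiplier.* Suppose the computation is aborted. Let the $s$-th cut of $X$ come from the point $x_s$, the block $I_s$, the element $\hat y_s\in Y_{I_s}$ and the vector $a_s$. Then $h_{I_s}(x_s,\hat y_s)>2\delta$. Put

$$
\ell_s(x)=\delta+\langle a_s,x-x_s\rangle .
$$

The localization set is empty, so $\max_s\ell_s>0$ on $X$. By Theorem 1, there is a probability vector $\pi$ with $\sum_s\pi_s\ell_s>0$ on $X$. Finding it requires no queries.

For each block $I$ of positive total weight, let $\ell_I$ be the $\pi$-weighted average of the $\ell_s$ with $I_s=I$. The compact convex sets $X_I=\{x\in X\mid\ell_I(x)\ge0\}$ cover $X$. To obtain (D), it suffices to find, for each nonempty $X_I$, an element $\bar y_I$ with $h_I(\cdot,\bar y_I)>0$ on $X_I$. The remaining $\bar y_I$ may be arbitrary.

For the convex block, let $\bar y_I$ be the corresponding average of the $\hat y_s$. Concavity and the subgradient inequality give $h_I(x,\bar y_I)\ge\delta+\ell_I(x)>0$ on $X_I$.

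Now let $I=\{i\}$ with $i\le k$. Each $x\in X_I$ has $\ell_s(x)\ge0$ for some $s$ with $I_s=I$. By (3), $\max_{v\in\mathcal V_i}g_i(x,v)\ge\delta$ on $X_I$. By Theorem 1, some $v^*\in\mathcal V_i$ satisfies $g_i(\cdot,v^*)\ge\delta$ on $X_I$.

Consider the auxiliary instance with decision set $\mathcal V_i$, uncertainty set $X_I$ and the single constraint function $(v,x)\mapsto\delta-g_i(x,v)$. Its oracle returns the vectors $-b_i$ and $-a_i$. It has the robust solution $v^*$, so Steps 1–3, run with tolerance $\delta/2$, do not abort. They return $\bar v_i$ with $g_i(\cdot,\bar v_i)\ge\delta/2$ on $X_I$.

There are at most $k$ auxiliary instances. By (10) with one block and choice (A), each costs $\varepsilon^{-2}(2\Lambda)^{O(1)}$ queries. This is absorbed by both bounds. ∎

We next add an uncertain objective. Let $\mathcal U$ be a nonempty compact convex set of diameter at most $1$, and let $f:X\times\mathcal U\to\mathbb R$. A query now also specifies $u\in\mathcal U$, and the oracle answers for $f$ as in (1) and (2).

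**Theorem 4.** *In this setting, let $k\ge0$, $F\ne\emptyset$ and $0<\varepsilon\le\frac12$. With $O(\ln(2/\varepsilon))\,N_{k+1}(\varepsilon/2)$ queries one can find $\bar x\in X$, $\bar u\in\mathcal U$, $\bar v\in\mathcal V$ and $\bar\lambda$ such that $\bar x$ satisfies (P) and*

$$
\max_{u\in\mathcal U}f(\bar x,u)-\varepsilon\ \le\ \min_{x\in F_{(\bar v,\bar\lambda)}}f(x,\bar u)\ \le\ \min_{x\in F}\max_{u\in\mathcal U}f(x,u).
$$

*If all $g_i$ are convex-concave ($k=0$), then $F_{(\bar v,\bar\lambda)}$ is defined in $X$ by one surrogate constraint, and $\varepsilon^{-2}(\ln(2/\varepsilon))^{O(1)}$ queries suffice, independently of $m$ and of the dimensions.*

PROOF. One query gives a value $f_0$ with $|f-f_0|\le2$ everywhere. For $\tau\in\mathbb R$, add $f-\tau$ as a further quasiconvex-quasiconcave constraint and solve the resulting instance with tolerance $\varepsilon/2$.

For $\tau=f_0-3$, every scenario and multiplier satisfy (D). For $\tau=f_0+2$, the outcome must be (P), because $F\neq\emptyset$. Bisection gives $\tau^-<\tau^+\le\tau^-+\varepsilon/2$, an outcome $(\bar u,\bar v,\bar\lambda)$ of type (D) at $\tau^-$, and an outcome $\bar x$ of type (P) at $\tau^+$. Then $f(\cdot,\bar u)>\tau^-$ on $F_{(\bar v,\bar\lambda)}$, while

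$$
\max_{u\in\mathcal U}f(\bar x,u)\le\tau^++\varepsilon/2\le\tau^-+\varepsilon .
$$

This proves the first inequality. The second follows from $F\subset F_{(\bar v,\bar\lambda)}$, and the last assertion follows from Theorem 3. ∎

**Remark 1.** For $k=0$, the middle term in Theorem 4 is the surrogate dual function of [16, Theorem 5], restricted to $X$. That theorem concerns exact attainment on $\mathbb R^n$ and requires a constraint qualification. Here we assume instead compactness, Lipschitz data and concavity of the constraints in the uncertainty, and we allow a tolerance. The factor $\varepsilon^{-2}$ is necessary even for convex minimization without uncertainty [12].

**Example 2.** Let $g=\varphi/\psi$, where $\varphi\ge0$ is convex-concave and $\psi\ge\psi_0>0$ is concave-convex, both with bounded sub- and supergradients. At a query, put $\tau=g(x,v)$. A subgradient in $x$ and a supergradient in $v$ of $\varphi-\tau\psi$, divided by $\psi_0$, satisfy (1) and (2). After rescaling, Theorems 3 and 4 therefore cover a ratio objective and any fixed number of upper bounds on such ratios, together with arbitrarily many convex-concave constraints.

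## 5. Problems with many quasiconvex constraints

The bounds of Section 4 do not depend on the number of convex-concave constraints. We now show that they must depend on $k$, although each query evaluates all constraints.

We combine two known constructions. One is the hard concave function of [12]. The other is a chain of constraints of length $\varepsilon^{-2/3}$, as in [3, 17]. We place a separate copy of the first inside every link of the second, so that the copies have to be solved one after another.

**Theorem 5.** *Let $k\ge1$ and $0<\varepsilon\le\frac1{12}$, and put*

$$
T=\min\{k,\lfloor(12\varepsilon)^{-2/3}\rfloor\},\qquad L=\lfloor(5\varepsilon)^{-2}\rfloor .
$$

*For $m=k$ and suitable $n$ and $q$, every deterministic or randomized algorithm making at most $TL$ queries fails to return (P) or (D) with probability at least $\frac12$, for some instance and some admissible oracle. In particular,*

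$$
N_k(\varepsilon)=\Omega\big(\varepsilon^{-2}\min\{k,\varepsilon^{-2/3}\}\big).
$$

PROOF. Let $n=Td$ and $q=Ld$, with $d$ large, and divide the coordinates into groups of size $d$. Let $X$ and all $\mathcal V_i$ be the balls of radius $\frac12$ about the origin. Choose independent uniformly distributed unit vectors $e_t$ in the $t$-th group of $\mathbb R^n$ and $w_{t,s}$ in the $s$-th group of $\mathbb R^q$, for $t\le T$ and $s\le L$.

Put $\xi_0=1/(2\sqrt T)$ and $\xi_t(x)=\langle e_t,x\rangle$. For $1\le t\le T$ define

$$
\psi_t(x)=\tfrac12\big(\xi_{t-1}(x)-\xi_t(x)\big)-\varepsilon,\qquad
\varphi_t(v)=\min_{s\le L}\langle w_{t,s},v\rangle-\varepsilon,
$$

$$
g_t(x,v)=\max\big\{0,\min\{\psi_t(x),\varphi_t(v)\}\big\}.
$$

For $T<t\le k$ put $g_t=0$.

The function $g_t$ is nondecreasing and $1$-Lipschitz in each of $\psi_t$ and $\varphi_t$. Hence (1) and (2) hold with $a_t=\nabla\psi_t$ and $b_t=w_{t,s}$, where $s$ is the first index attaining the minimum. Call this the *standard answer*.

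The point $\xi_0\sum_te_t$ belongs to $F$, so (D) is impossible. Evaluating $\varphi_t$ at $(2\sqrt L)^{-1}\sum_sw_{t,s}$ shows that $\max\varphi_t\ge\frac32\varepsilon$. Moreover $\xi_0\ge6T\varepsilon$. If $\xi_T(\bar x)\le\varepsilon$, then telescoping gives

$$
\max_t\psi_t(\bar x)\ge\frac{\xi_0-\varepsilon}{2T}-\varepsilon\ge\tfrac32\varepsilon ,
$$

and $\bar x$ violates (P). A successful output must therefore satisfy

$$
\langle e_T,\bar x\rangle>\varepsilon.\tag{11}
$$

Consider the following scripted answers to query number $(t-1)L+s$, where $1\le t\le T$ and $1\le s\le L$.

- For $i<t$, give the standard answer.
- For $i=t$, give the value $0$, $a_t=0$ and $b_t=w_{t,s}$.
- For $i>t$, give the value $0$ and zero vectors.

These answers are admissible whenever the query $(x,v)$ satisfies

$$
|\langle w_{t,s},v_t\rangle|\le\varepsilon,\qquad|\langle e_j,x\rangle|\le\varepsilon\quad(t\le j\le T).\tag{12}
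$$

Indeed, (12) gives $g_t(x,v_t)=0$ and

$$
g_t(x,v')\le\max\{0,\langle w_{t,s},v'\rangle-\varepsilon\}\le\max\{0,\langle w_{t,s},v'-v_t\rangle\}.
$$

For $t<i\le T$ it gives $\psi_i(x)\le0$, so that $g_i(x,\cdot)=0$. Condition (1) holds for $i\ge t$ because $g_i\ge0$.

Run the algorithm against the script, extending its rules arbitrarily to inadmissible histories. Query number $(t-1)L+s$ is independent of $w_{t,s},e_t,\ldots,e_T$, and the output is independent of $e_T$. Let $w$ be one of our random unit vectors, and let $z$ be independent of $w$ with $\|z\|\le1$. By Chebyshev's inequality,

$$
\Pr(|\langle w,z\rangle|>\varepsilon)\le\frac1{d\varepsilon^2}.
$$

For sufficiently large $d$, a union bound shows that, with probability at least $\frac12$, all queries satisfy (12) and no output satisfying (11) is produced.

Let the actual oracle follow the script as long as it is admissible, and give standard answers afterwards. On the event just described, the actual run equals the scripted run, and the algorithm fails. Averaging yields a fixed choice of the vectors for which it fails with probability at least $\frac12$. ∎

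Together, the two bounds identify the threshold.

**Theorem 6.** *In the setting of Section 3, let $k=k(\varepsilon)\ge1$. As $\varepsilon\to0$, the following are equivalent:*

*(i) $\ln N_{k(\varepsilon)}(\varepsilon)/\ln(1/\varepsilon)\to2$;*

*(ii) $\ln k(\varepsilon)/\ln(1/\varepsilon)\to0$.*

PROOF. If (ii) holds, then $\sqrt{\Lambda\ln2k}=o(\ln(1/\varepsilon))$, and (i) follows from Theorems 3 and 5. If (ii) fails, then $k(\varepsilon)\ge\varepsilon^{-\alpha}$ along a sequence tending to zero, for some $0<\alpha\le\frac23$. Along this sequence Theorem 5 gives $N_{k(\varepsilon)}(\varepsilon)=\Omega(\varepsilon^{-2-\alpha})$, so (i) fails. ∎

## 6. Conclusion

For Lipschitz data on compact convex sets, we have shown that a robust solution or a surrogate certificate can be computed at the query rate of ordinary convex minimization, up to logarithms. This holds for any fixed number of quasiconvex-quasiconcave constraints and any number of convex-concave ones. In our oracle model, the exponent $2$ persists exactly when the number of quasiconvex-quasiconcave constraints is subpolynomial in $1/\varepsilon$.

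The results count queries and do not bound arithmetic work. They also leave a gap in the dependence on $k$. In particular, we do not know whether $k\varepsilon^{-2}$ queries suffice up to logarithmic factors with an absolute exponent.
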